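# A short proof of the oracle bounds for dyadic classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Schäfer and Rozenholc proved oracle inequalities for penalized histogram estimators in multiclass problems, for the classification, square and minus-log losses. This paper gives a short, self-contained proof of all three, under the same hypotheses and with explicit constants. The supremum over a model is controlled by integrating one convexity inequality. No concentration inequality for empirical processes, peeling, chaining, symmetrization or discretization is needed.

## 1 General setup

### 1.1 Introduction

The main result of Blanchard, Schäfer and Rozenholc [1] is an oracle inequality for a partition selected by penalized empirical loss. It comes in three versions, one per loss (Theorems 1–3 of [1]). In each, the penalty is inverse linear in the sample size, and the leading constant can be any $K>1$.

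We restate the three theorems in section 2, in a slightly stronger form, and prove them in appendix A without using any result from the literature. The algorithmic part of [1] is independent of these bounds and is not discussed.

### 1.2 Related work and what is new here

The proofs in [1] rest on a general model selection theorem [3, 4], which is obtained from Talagrand's concentration inequality and a peeling argument with sub-root functions. Applying it requires a separate local complexity estimate for each loss. For the square loss, that estimate goes through Rademacher and Gaussian complexities. An extended journal version of [1] is [2]. The recent analysis of non-dyadic optimal trees by Xu, Ghosh and Tan [5] also uses localized Rademacher complexities.

For countable classes there is a classical elementary method, due to Barron and Cover [6] and Barron [7]: bound an exponential moment for each function, then sum with weights. We follow this scheme, and our proof of Theorem 1 is essentially that argument. The difficulty lies in Theorems 2 and 3, where each model is a continuum. A plain union bound over a grid adds a factor $\log n$ that Theorem 2 does not allow.

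Our contribution is Lemma 1, which shows that a convex set of dimension $D$ can be counted in such a union bound as $2^D$ functions. It draws on three existing ideas:

- subtracting a quadratic term from the empirical process, as in the shifted or offset processes of [8, 9, 10];
- integrating against a localized, distribution-dependent prior, as in Catoni [11] and Zhang [12], and especially Audibert and Catoni [13], who obtain $D/n$ rates on convex sets in this way for randomized estimators;
- shrinking a convex set towards an optimal point and comparing volumes, as in Blum and Kalai's analysis of universal portfolios [14].

The closest statement we know is the exponential moment bound of Puchkin and Zhivotovskiy [15] for an offset Rademacher process. It covers losses that are nonlinear in the parameter, and is proved by peeling, chaining and Talagrand's inequality. We have not found the direct argument of Lemma 1 in the literature.

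Two further choices shorten the applications. We apply Lemma 1 to a cube containing all the loss functions of a model, so no loss needs its own complexity calculation. For the minus-log loss we truncate the loss of the target, which replaces the constrained risk minimizer used in [1]. The comparisons between second moment and excess loss are standard and close to those of [1]. We prove them in full.

### 1.3 Goals

Let $\mathcal X$ be a measurable space and $\mathcal Y=\{1,\dots,t\}$ with $t\ge2$. The sample $(X_i,Y_i)_{i\le n}$ is i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, and $P_n$ is its empirical measure. We write $Pg$ and $P_ng$ for integrals, and $E$ for expectation over the sample.

There are two targets: the conditional probability distribution (cpd) $p(x,y)=P(Y=y\mid X=x)$, and the Bayes classifier $f^*(x)\in\operatorname{Arg\,Max}_y p(x,y)$.

### 1.4 Bin models and dyadic trees

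A model $m$ is a finite measurable partition of $\mathcal X$ into $|m|$ bins. Let $\mathcal C_m$ be the set of classifiers that are constant on each bin. Let $\mathcal F_m$ be the set of functions $f$ on $\mathcal X\times\mathcal Y$ for which $f(x,\cdot)$ is a probability vector depending only on the bin of $x$.

When $\mathcal X=[0,1]^d$, a dyadic decision tree is a binary tree with a coordinate attached to each internal node. Starting from the whole cube, each internal node halves its cell along that coordinate. The cells at the leaves form a model.

### 1.5 Loss functions

Let $e_y$ be the $y$-th basis vector of $\mathbb R^t$ and $\|\cdot\|$ the Euclidean norm. Viewed as functions of $(x,y)$, the losses are

$$
\ell_{class}(f)=\mathbb I_{\{f(x)\ne y\}},\qquad
\ell_{sq}(f)=\|f(x,\cdot)-e_y\|^2,\qquad
\ell_{log}(f)=-\log f(x,y).
$$

Put $\mathbf{err}(f)=P\ell_{class}(f)$. Conditioning on $X$ gives the other two excess losses:

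$$
P\ell_{sq}(f)-P\ell_{sq}(p)=P\|f(X,\cdot)-p(X,\cdot)\|^2=:\|f-p\|_{t,2}^2, \tag{1}
$$

$$
P\ell_{log}(f)-P\ell_{log}(p)=P\log(p/f)=:KL(P,f|X). \tag{2}
$$

The entropy $P\ell_{log}(p)$ is at most $\log t$, so (2) is well defined in $[0,\infty]$.

## 2 Results for the bin estimators

### 2.1 Estimators on a fixed model

On each bin of $m$, let $\widetilde f_m$ predict a most frequent label, and let $\widehat f_m(x,\cdot)$ be the vector $q$ of empirical label frequencies. On a bin with no data, $q$ is any fixed probability vector.

Clearly $\widetilde f_m$ minimizes $P_n\ell_{class}$ over $\mathcal C_m$. Also $\widehat f_m$ minimizes both $P_n\ell_{sq}$ and $P_n\ell_{log}$ over $\mathcal F_m$. Indeed, replacing $q$ by $v$ raises the mean loss in an occupied bin by $\|v-q\|^2$ and by $\sum_y q_y\log(q_y/v_y)\ge0$, respectively.

As in [1], for the minus-log loss we fix $0<\rho<1/t$ and use

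$$
\widehat f^\rho_m=(1-t\rho)\widehat f_m+\rho .
$$

### 2.2 Penalized model selection

Fix a collection $\mathcal M$ of models and real weights with $\sum_{m\in\mathcal M}e^{-x_m}\le1$. In particular, $\mathcal M$ is countable and $x_m\ge0$. For each loss, the selected model is

$$
\widehat m\in\operatorname*{Arg\,Min}_{m\in\mathcal M}\{P_n\ell(f_m)+\mathrm{pen}(m)\}, \tag{3}
$$

where $f_m$ is the corresponding estimator $\widetilde f_m$, $\widehat f_m$ or $\widehat f_m^\rho$. All ties are broken in a fixed order. With the penalties below the minimum exists, because only finitely many models have a penalty under any given level.

### 2.3 Oracle inequalities

Throughout, $K>1$ is arbitrary and

$$
\kappa=\frac{9K}{K-1}.
$$

**Classification loss.**

**Theorem 1.** *Suppose that for some $\eta_0>0$ we have $p(x,f^*(x))-p(x,y)\ge\eta_0$ for all $x$ and all $y\neq f^*(x)$. If*

$$
\mathrm{pen}(m)\ge\kappa\,\frac{|m|\log t+x_m}{\eta_0 n}\qquad\text{for all }m\in\mathcal M,
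$$

*then*

$$
E\big[\mathbf{err}(\widetilde f_{\widehat m})-\mathbf{err}(f^*)\big]\le K\inf_{m\in\mathcal M,\ f\in\mathcal C_m}\big(\mathbf{err}(f)-\mathbf{err}(f^*)+\mathrm{pen}(m)\big).
$$

**Square loss.**

**Theorem 2.** *If*

$$
\mathrm{pen}(m)\ge8\kappa\,\frac{t|m|+x_m}{n}\qquad\text{for all }m\in\mathcal M,
$$

*then*

$$
E\big[\|\widehat f_{\widehat m}-p\|_{t,2}^2\big]\le K\inf_{m\in\mathcal M,\ f\in\mathcal F_m}\big(\|f-p\|_{t,2}^2+\mathrm{pen}(m)\big).
$$

**Minus-log loss.**

**Theorem 3.** *If*

$$
\mathrm{pen}(m)\ge4\kappa\log(1/\rho)\,\frac{t|m|+x_m}{n}\qquad\text{for all }m\in\mathcal M,
$$

*then*

$$
E\big[KL(P,\widehat f^\rho_{\widehat m}|X)\big]\le K\inf_{m\in\mathcal M,\ f\in\mathcal F_m}\big(KL(P,f|X)+\mathrm{pen}(m)-2\log(1-t\rho)\big).
$$

These statements imply Theorems 1–3 of [1], with $C_1=C_2$ equal to $\kappa$, $8\kappa$ and $4\kappa$ respectively, and with $C_3=0$. They also lower the coefficient of $\mathrm{pen}(m)$ from 2 to 1, and that of $-\log(1-t\rho)$ from 3 to 2. The penalty condition (15) of [1] is printed with $\log\rho$; the proof there shows that $\log(1/\rho)$ is meant.

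**Application to dyadic trees.**

**Corollary 1.** *For the models generated by dyadic decision trees on $[0,1]^d$, Theorems 1–3 hold with $x_m=|m|\log(8d)$. For $d\ge2$ they also hold with $x_m=4|m|\log d$.*

*Proof.* A tree with $k$ leaves is determined by $2k-1$ bits, marking its nodes in preorder as internal or terminal, together with $k-1$ coordinates. So at most $(4d)^k$ models have $k$ bins, and $\sum_m(8d)^{-|m|}\le\sum_{k\ge1}2^{-k}=1$. For $d\ge2$ we have $8d\le d^4$. □

## 3 Discussion and future directions

The proof uses the partition only to place the losses of a model in a finite set or in a cube. The probabilities of the bins never enter, so bins that are rarely or never visited need no special treatment. Theorem 4 below applies equally to other models whose losses lie in a bounded convex set of low dimension.

With $\rho=n^{-k}$, Theorem 3 contains a factor $\log n$, whose necessity is left open in [1]. For $k>1$ it cannot be removed for this estimator. Take a single bin, $t=2$, $n\ge2$ and $p(\cdot,1)=1/n$. With probability $(1-1/n)^n\ge1/4$, label 1 is not observed. On that event the divergence is at least

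$$
\frac1n\log\frac1{n\rho}+\Big(1-\frac1n\Big)\log\Big(1-\frac1n\Big)\ \ge\ \frac{(k-1)\log n-1}{n}.
$$

Other ways of smoothing the frequencies are not covered by this example, and we do not study them here.

## A Proofs of Theorems 1–3

All three results follow from one model selection theorem. A *body of dimension $D$* means a nonempty compact convex set of bounded measurable functions on $\mathcal X\times\mathcal Y$ whose affine hull has finite dimension $D$. A single function forms a body of dimension 0.

**Theorem 4.** *Fix a nonnegative loss $\ell$, a bounded measurable function $u$, and numbers $R>0$ and $\varepsilon\ge0$. For each $m\in\mathcal M$, fix a class $S_m$ of predictors and a union $H_m$ of at most $J_m$ bodies of dimension at most $D_m$, with $|g|\le R$ for all $g\in H_m$.*

*Let $\widehat m$ and $\widehat f$ depend measurably on the sample, and put $\widehat g=\ell(\widehat f)-u$. Suppose that, for every sample,*

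- **(H1)** $\widehat g\in H_{\widehat m}$;
- **(H2)** $P\widehat g^{\,2}\le R\,P\widehat g$;
- **(H3)** $P_n\ell(\widehat f)+\mathrm{pen}(\widehat m)\le P_n\ell(f)+\mathrm{pen}(m)+\varepsilon$ *for all $m\in\mathcal M$ and $f\in S_m$.*

*If $\mathrm{pen}(m)\ge\kappa R\,(\log J_m+D_m+x_m)/n$ for all $m$, then*

$$
E\big[P\ell(\widehat f)-Pu\big]\le K\inf_{m\in\mathcal M,\ f\in S_m}\big(P\ell(f)-Pu+\mathrm{pen}(m)+\varepsilon\big).
$$

The proof uses the random concave functional

$$
F(g)=n(P-P_n)g-3nPg^2 .
$$

**Lemma 1.** *If $G$ is a body of dimension $D$ and $|g|\le1$ for all $g\in G$, then*

$$
E\sup_{g\in G}e^{F(g)/3}\le2^D .
$$

*Proof.* For $|h|\le1$ we have $e^{-h}\le1-h+h^2$, so $Pe^{-h}\le\exp(-Ph+Ph^2)$. The same holds for $-h$. By independence,

$$
Ee^{F(\pm h)}\le e^{-2nPh^2}. \tag{4}
$$

Let $g,h\in G$. Concavity of $F$ and the identity $F(h)+F(-h)=-6nPh^2$ give

$$
F(g)\le2F\Big(\frac{g+h}2\Big)-F(h)=2F\Big(\frac{g+h}2\Big)+F(-h)+6nPh^2 .
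$$

Divide by 3 and use the convexity of the exponential:

$$
e^{F(g)/3}\,e^{-2nPh^2}\le\tfrac23\,e^{F((g+h)/2)}+\tfrac13\,e^{F(-h)} .
$$

Now integrate over $h\in G$, using Lebesgue measure on the affine hull of $G$ (a unit mass if $D=0$). The map $h\mapsto(g+h)/2$ sends $G$ into itself and multiplies volumes by $2^{-D}$. With $Z=\int_Ge^{-2nPh^2}dh\in(0,\infty)$, we obtain

$$
Z\,e^{F(g)/3}\le\tfrac23\,2^D\int_Ge^{F(h)}\,dh+\tfrac13\int_Ge^{F(-h)}\,dh .
$$

The right-hand side does not depend on $g$. By Fubini's theorem and (4), its expectation is at most $2^DZ$. Since $Z$ is deterministic, the lemma follows. All quantities are measurable, because $F$ is a polynomial in the coordinates of its argument, with measurable coefficients. □

**Proof of Theorem 4.** Put $\lambda=3/(\kappa R)$, so that $\lambda R\le1$ and $3\lambda R=1-1/K$. By (H2),

$$
\frac{F(\lambda\widehat g)}3=\frac n{\kappa R}\Big((P-P_n)\widehat g-3\lambda P\widehat g^{\,2}\Big)\ge\frac n{\kappa R}\Big(\frac{P\widehat g}K-P_n\widehat g\Big).
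$$

Use (H1), and apply Lemma 1 to each of the bodies making up $\lambda H_m$:

$$
\begin{aligned}
E\exp\Big[\frac n{\kappa R}\Big(\frac{P\widehat g}K-P_n\widehat g-\mathrm{pen}(\widehat m)\Big)\Big]
&\le\sum_m e^{-n\,\mathrm{pen}(m)/(\kappa R)}\;E\sup_{g\in H_m}e^{F(\lambda g)/3}\\
&\le\sum_m\frac{e^{-D_m-x_m}}{J_m}\,J_m2^{D_m}\ \le\ 1 .
\end{aligned}
$$

Jensen's inequality gives $E[P\widehat g]\le K\,E[P_n\widehat g+\mathrm{pen}(\widehat m)]$. For any fixed $m$ and $f\in S_m$, (H3) bounds the last expectation by $P\ell(f)-Pu+\mathrm{pen}(m)+\varepsilon$. □

**Proof of Theorem 1.** Take $\widehat f=\widetilde f_{\widehat m}$, $S_m=\mathcal C_m$, $u=\ell_{class}(f^*)$ and $R=1/\eta_0\ge1$.

The set $H_m=\{\ell_{class}(f)-u:f\in\mathcal C_m\}$ consists of at most $t^{|m|}$ functions bounded by 1. So (H1) holds with $J_m=t^{|m|}$ and $D_m=0$. The margin assumption gives (H2):

$$
P\widehat g=P\big[p(X,f^*(X))-p(X,\widehat f(X))\big]\ge\eta_0\,P\big(\widehat f(X)\ne f^*(X)\big)\ge\eta_0\,P\widehat g^{\,2}.
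$$

By section 2.1 and (3), (H3) holds with $\varepsilon=0$. Theorem 4 gives the result. □

For the other two losses, let $Q_m(B)$ be the set of functions $\mathcal X\times\mathcal Y\to[0,B]$ that are constant on $b\times\{y\}$ for each bin $b$ of $m$ and each label $y$. This is a cube of dimension $t|m|$. We take $H_m$ to be a translate of it, so that $J_m=1$ and $D_m=t|m|$. In both cases $S_m=\mathcal F_m$.

**Proof of Theorem 2.** Take $\widehat f=\widehat f_{\widehat m}$, $u=\ell_{sq}(p)$, $H_m=Q_m(2)-u$ and $R=8$.

Two probability vectors are at distance at most $\sqrt2$. Hence $u$ and $\ell_{sq}(\widehat f)$ take values in $[0,2]$, the elements of $H_m$ are bounded by 2, and (H1) holds. Factoring a difference of squares and using the triangle inequality,

$$
|\widehat g(x,y)|=\Big|\,\|\widehat f(x,\cdot)-e_y\|^2-\|p(x,\cdot)-e_y\|^2\Big|\le2\sqrt2\,\|\widehat f(x,\cdot)-p(x,\cdot)\| .
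$$

Together with (1), this gives (H2). Again (H3) holds with $\varepsilon=0$, and Theorem 4 gives the result. □

**Proof of Theorem 3.** Put $B=\log(1/\rho)$ and $\varepsilon=-\log(1-t\rho)$. Take

$$
\widehat f=\widehat f^\rho_{\widehat m},\qquad u=-\log\max(p,\rho),\qquad H_m=Q_m(B)-u,\qquad R=4B .
$$

- *Check of (H1).* Both $u$ and $\ell_{log}(\widehat f)$ take values in $[0,B]$. So $\widehat g\in H_{\widehat m}$, and the elements of each $H_m$ are bounded by $B$.

- *Check of (H2).* Conditioning on $X$,
$$
Pe^{-\widehat g}=P\Big[\sum_y\frac{p(X,y)}{\max(p(X,y),\rho)}\,\widehat f(X,y)\Big]\le1 .
$$
Lemma 2 below gives $P\widehat g^{\,2}\le(B+2)P\widehat g$. Since $B>\log2>2/3$, we have $B+2\le R$.

- *Check of (H3).* Since $\widehat f^\rho_m\ge(1-t\rho)\widehat f_m$, every $f\in\mathcal F_m$ satisfies
$$
P_n\ell_{log}(\widehat f^\rho_m)\le P_n\ell_{log}(\widehat f_m)+\varepsilon\le P_n\ell_{log}(f)+\varepsilon .
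$$
Now (H3) follows from (3).

Thus Theorem 4 applies. It remains to compare $Pu$ with $P\ell_{log}(p)$. Because $s\log(\rho/s)\le\rho$ for $s>0$,

$$
0\le P\ell_{log}(p)-Pu=P\Big[\sum_{y:\ 0<p(X,y)<\rho}p(X,y)\log\frac\rho{p(X,y)}\Big]\le t\rho\le\varepsilon .
$$

By (2), every cpd $f$ therefore satisfies

$$
KL(P,f|X)\le P\ell_{log}(f)-Pu\le KL(P,f|X)+\varepsilon .
$$

Use the first inequality on the left-hand side of Theorem 4, and the second on its right-hand side. □

The last lemma is a variant of Lemma 1 of [1], where the technique is traced to [16, 17].

**Lemma 2.** *If $|g|\le B$ and $Pe^{-g}\le1$, then $Pg^2\le(B+2)Pg$.*

*Proof.* We claim that $s^2\le(B+2)(e^{-s}-1+s)$ for all $s\le B$. For $s\le0$ this follows from $e^{-s}-1+s\ge s^2/2$. For $0\le s\le B$ it suffices to note that

$$
(s+2)(e^{-s}-1+s)-s^2=(s+2)e^{-s}+s-2
$$

vanishes at 0 and has derivative $1-(1+s)e^{-s}\ge0$. Substituting $s=g$ and integrating gives $Pg^2\le(B+2)(Pe^{-g}-1+Pg)\le(B+2)Pg$. □
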